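\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{framed}
\usepackage{tikz}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\MC}{\mathsf{M}}
\newcommand{\init}{\hat{s}}
\newcommand{\Known}{\mathcal{B}}
\newcommand{\reach}{\lozenge}
\DeclareMathOperator{\BSCC}{BSCC}

\begin{document}
\title{A Short Correctness Proof for Approximating Stationary Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Correctness Proof for Stationary Distributions}
\institute{}
\maketitle

\begin{abstract}
Meggendorfer's framework approximates the stationary distribution of a finite Markov chain while exploring only part of it.
Its main theorem says that correct subroutines lead to correct, $\varepsilon$-precise bounds.
We give a short, self-contained proof which treats everything outside the discovered bottom components as one more component.
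This removes the case analysis and the absorption theorem from the argument.
It also reveals that one output line needs a repair: the published upper bound can fail on undiscovered components.
We prove the full statement with this repair, and determine exactly when it holds without.
\end{abstract}

\section{Introduction}

\emph{Markov chains} are among the basic models of probabilistic verification~\cite{BK08}.
Their long-run behaviour is summarized by the \emph{stationary distribution}, which records the share of time the system is expected to spend in each state.
On large models this distribution is usually approximated iteratively, and one needs a stopping rule that guarantees the accuracy of the answer.

Meggendorfer~\cite{Meg23} gives a general framework with such a rule.
It discovers bottom strongly connected components (BSCCs) on the fly.
For each of them, it refines bounds on the probability of getting there and on the distribution inside.
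The main theorem \cite[Thm.~3]{Meg23} asserts that, for correct and monotone subroutines, the output encloses the stationary distribution in intervals of width at most $\varepsilon$.

The original proof \cite[App.~B.1]{Meg23} argues separately about transient states, states of undiscovered BSCCs, and states of discovered BSCCs.
It also imports two global results: almost every run is absorbed by a BSCC, and the stationary distribution decomposes over all BSCCs.
Neither the cases nor these results are needed.
We regard the complement of the discovered BSCCs as a single block with the trivial bounds $0$ and $1$, and never ask what is inside.
One estimate then covers every state.

This view also dictates the output on the extra block.
Its upper bound must account for the probability that has not yet been assigned to any BSCC, whereas the published algorithm returns $0$.
As a consequence, the theorem is false if read literally.
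Changing this one value repairs it, with the same loop and the same $\varepsilon$.

\subsection{Contributions}

For finite Markov chains and correct subroutines, we
\begin{itemize}
	\item prove the correctness theorem for the repaired output from one elementary lemma about a single BSCC (Lemma~\ref{lem:bscc} and Theorem~\ref{thm:correct}),
	\item show on three states that a repair is necessary (Fig.~\ref{fig:example}), and
	\item deduce that the unchanged output is always within $\varepsilon$ of the stationary distribution, and encloses it exactly when every reachable BSCC has been discovered (Corollary~\ref{cor:published}).
\end{itemize}
For completeness, App.~\ref{app:termination} also proves the general termination criterion \cite[Thm.~5]{Meg23} under its original assumptions.
Termination of the particular sampling scheme of \cite[Thm.~4]{Meg23} is not considered here.

\subsection{Related Work}

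The closest work is \cite{Meg23}, which contains the only earlier proof we know of.
The algorithm, its loop invariant, and the algebra bounding the width inside a discovered BSCC all come from there.
Our other ingredients are classical too, and the contribution lies in their arrangement.
Bounding a stationary distribution through block probabilities and distributions within blocks is the idea of bounded aggregation, due to Courtois and Semal~\cite{CS84,CS95}.
Tightening an upper bound by the lower bounds of all other outcomes is standard for probability intervals~\cite{CHM94}.
Collecting omitted states in one sink, whose mass controls the error, is familiar from finite state projection~\cite{MK06}; see~\cite{KTSB21} for a survey of truncation methods.
Mertens et al.~\cite{MKQW24} obtain sound approximations of stationary distributions by a different algorithm, based on expected visiting times and the decomposition over all BSCCs.

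\section{Preliminaries}

A \emph{Markov chain} $\MC = (S, P)$ consists of a finite set $S$ of states and a row-stochastic matrix $P$ indexed by $S$.
It may be periodic.
We fix an initial state $\init$.
For a distribution $\mu$ on $S$ and $C \subseteq S$, let $\mu(C) = \sum_{s \in C} \mu(s)$, and likewise $P^k(t, C) = \sum_{s \in C} P^k(t, s)$.
Inequalities between functions are meant pointwise.

\paragraph{Reachability and Components}
We write $\Pr_t[\reach C]$ for the probability that a run starting in $t$ ever visits $C$.
A \emph{BSCC} is a non-empty set of mutually reachable states which no transition of positive probability leaves.
Distinct BSCCs are disjoint, and $\BSCC(\MC)$ is the set of all of them.

\paragraph{Stationary Distribution}
The averages of the powers of $P$ converge to a stochastic matrix
\begin{equation} \label{eq:limit}
	\Pi = \lim_{k \to \infty} \frac{1}{k} \sum_{i=0}^{k-1} P^i, \qquad \text{and} \qquad \Pi P = P \Pi = \Pi^2 = \Pi.
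\end{equation}
The \emph{stationary distribution} is the row $\pi = \Pi(\init, \cdot)$.
For a BSCC $R$, all rows $\Pi(t, \cdot)$ with $t \in R$ agree, and this common row $\pi_R$ is the stationary distribution of $R$.
These textbook facts underlie the definitions of $\pi$ and $\pi_R$.
Their short proofs are recalled in App.~\ref{app:limit}.

\paragraph{Bounds}
Functions $l, u$ are \emph{correct bounds} on a function $f$ if $0 \le l \le f \le u \le 1$.
They are \emph{$\varepsilon$-precise} if moreover $u - l \le \varepsilon$.
The task posed in~\cite{Meg23} reads as follows.
\begin{framed}
\noindent\textbf{Problem Statement}
On input $\MC$, $\init$, and $\varepsilon > 0$, find correct, $\varepsilon$-precise bounds on $\pi$.
\end{framed}

\section{The Building Block}

All we need to know about $\pi$ is that it is a distribution and how it looks on a single BSCC.
The latter is well known and follows directly from Eq.~\eqref{eq:limit}.

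\begin{lemma} \label{lem:bscc}
For every BSCC $R$ and $s \in R$, we have $\pi(R) = \Pr_{\init}[\reach R]$ and $\pi(s) = \pi(R) \, \pi_R(s)$.
\end{lemma}
\begin{proof}
No run leaves $R$, so $P^k(t, R)$ is the probability of reaching $R$ from $t$ within $k$ steps.
This sequence converges to $\Pr_t[\reach R]$, and so do its averages.
Taking $t = \init$ gives the first claim, and taking $t \in R$ gives $\pi_R(R) = 1$.
Next, $\Pi = \Pi^2$ yields
\[
	\pi(s) = {\sum}_{t \in S} \pi(t) \, \Pi(t, s) \ge {\sum}_{t \in R} \pi(t) \, \Pi(t, s) = \pi(R) \, \pi_R(s).
\]
Summed over $s \in R$, both sides equal $\pi(R)$.
Hence equality holds for each $s \in R$. \qed
\end{proof}

\section{Correctness under Partial Exploration}

We first restate the framework and prove it correct.
Afterwards, we turn to the one output value in which it differs from the published version.

\subsection{The Framework}

The algorithm maintains a set $\Known$ of discovered BSCCs.
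For each BSCC $R$, it keeps bounds $l^{\reach R}, u^{\reach R}$ on the function $t \mapsto \Pr_t[\reach R]$, and bounds $l^R, u^R$ on the values of $\pi_R$ in $R$.
Bounds of undiscovered BSCCs are stored implicitly.
In terms of the current values of these variables, let
\begin{gather*}
	a_R = l^{\reach R}(\init), \qquad b_R = u^{\reach R}(\init), \qquad e_R = {\max}_{s \in R} \big(u^R(s) - l^R(s)\big), \\
	L = {\sum}_{R \in \Known} a_R, \qquad G = (1 - L) + {\sum}_{R \in \Known} a_R \, e_R, \qquad U = S \setminus {\bigcup}_{R \in \Known} R.
\end{gather*}
Algorithm~\ref{alg:framework} is \cite[Alg.~3]{Meg23} in this notation, except that Line~\ref{line:rest} assigns $1 - L$ to $u(s)$ where the original assigns $0$.\footnote{The loop condition of \cite[Alg.~3]{Meg23} writes the maximum in $e_R$ over $S$, while Sec.~4.2 and App.~B of that paper take it over $R$, as we do. A maximum over $S$ can only be larger. Theorem~\ref{thm:correct} and Corollary~\ref{cor:published} use only that $G \le \varepsilon$ on exit, so they hold under both readings.}
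The five subroutines are parameters of the framework.

\begin{algorithm}[t]
\caption{The framework of~\cite{Meg23}, with Line~\ref{line:rest} repaired} \label{alg:framework}
\begin{algorithmic}[1]
	\Require Markov chain $\MC$, initial state $\init$, precision $\varepsilon > 0$
	\State $\Known \gets \emptyset$; for all $R$: $l^{\reach R} \gets 0$, $u^{\reach R} \gets 1$, $l^R \gets 0$, $u^R \gets 1$ \label{line:init}
	\While{$G > \varepsilon$}
		\State $\Known \gets \textsc{UpdateBSCCs}$
		\For{newly added $R \in \Known$ and $s \in R$}
			\State $l^{\reach R}(s) \gets 1$, and $u^{\reach R'}(s) \gets 0$ for all $R' \ne R$ \label{line:new}
		\EndFor
		\For{$R \in \textsc{SelectDistributionUpdates}(\Known) \cap \Known$}
			\State $(l^R, u^R) \gets \textsc{RefineDistribution}(R)$ \label{line:dist}
		\EndFor
		\For{$R \in \textsc{SelectReachUpdates}(\Known) \cap \Known$}
			\State $(l^{\reach R}, u^{\reach R}) \gets \textsc{RefineReach}(R)$ \label{line:reach}
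		\EndFor
	\EndWhile
	\For{$R \in \Known$ and $s \in R$}
		\State $l(s) \gets a_R \cdot l^R(s)$, \ $u(s) \gets \min(b_R,\, a_R + 1 - L) \cdot u^R(s)$ \label{line:out}
	\EndFor
	\For{$s \in U$}
		\State $l(s) \gets 0$, \ $u(s) \gets 1 - L$ \label{line:rest}
	\EndFor
	\State \Return $(l, u)$
\end{algorithmic}
\end{algorithm}

\begin{theorem} \label{thm:correct}
Suppose that (i)~$\Known \subseteq \BSCC(\MC)$ at all times, and (ii)~\textsc{RefineDistribution} and \textsc{RefineReach} return correct bounds.
Then any output of Algorithm~\ref{alg:framework} is a pair of correct, $\varepsilon$-precise bounds on $\pi$.
\end{theorem}
\begin{proof}
Every stored bound is correct: Line~\ref{line:init} writes trivial bounds, Line~\ref{line:new} writes exact values because no run leaves $R$, and Lines~\ref{line:dist} and~\ref{line:reach} are covered by~(ii).

When the loop ends, the members of $\Known$ and the (possibly empty) set $U$ partition $S$ into \emph{blocks}.
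Give $U$ the trivial bounds $a_U = 0$, $b_U = 1$, $l^U = 0$, $u^U = 1$, and put $e_U = 1$.
Then $U$ adds nothing to the sums in $L$ and $G$, and Line~\ref{line:rest} is just Line~\ref{line:out} applied to $U$.
Every block $C$ and state $s \in C$ satisfy
\begin{equation} \label{eq:block}
	a_C \le \pi(C) \le b_C \qquad \text{and} \qquad \pi(C) \, l^C(s) \le \pi(s) \le \pi(C) \, u^C(s),
\end{equation}
by Lemma~\ref{lem:bscc} for $C \in \Known$ and trivially for $C = U$.
In particular, $L \le 1$.

The blocks other than $C$ have total mass at least $L - a_C$, so $\pi(C) \le a_C + 1 - L$.
Together with Eq.~\eqref{eq:block}, this gives $0 \le l(s) \le \pi(s) \le u(s) \le 1$.
Finally,
\[
	u(s) - l(s) \le (1 - L) \, u^C(s) + a_C \big(u^C(s) - l^C(s)\big) \le (1 - L) + a_C \, e_C \le G,
\]
and $G \le \varepsilon$ since the loop has ended. \qed
\end{proof}

\begin{remark}
The hypotheses of \cite[Thm.~3]{Meg23} imply ours.
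They additionally ask that $\Known$ only grows and that the bounds are monotone, which keeps them in $[0, 1]$.
We need monotonicity only for termination (App.~\ref{app:termination}).
\end{remark}

\subsection{The Published Output}

Let $u_0$ be the upper bound returned in~\cite{Meg23}, so $u_0 = 0$ on $U$ and $u_0 = u$ elsewhere.
Take $0 < \varepsilon < 1$ and the chain in Fig.~\ref{fig:example}.
Suppose that the first iteration discovers only the BSCC $\{p\}$ and computes all its bounds exactly.
This satisfies every hypothesis of \cite[Thm.~3]{Meg23}.
The loop then ends with $G = \varepsilon / 4$, and yet
\[
	u_0(q) = 0 < \varepsilon / 4 = \pi(q).
\]
Moreover, $\pi(q) = 1 - L$ here, so the value in Line~\ref{line:rest} is attained.

\begin{figure}[t]
\centering
\begin{tikzpicture}[auto, st/.style={draw, rounded corners=2pt, minimum size=6mm}]
	\node[st] (s) at (0, 0) {$\init$};
	\node[st] (p) at (-2.6, 0) {$p$};
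	\node[st] (q) at (2.6, 0) {$q$};
	\path[->]
		(s) edge node[swap] {\scriptsize $1 - \varepsilon/4$} (p)
		(s) edge node {\scriptsize $\varepsilon/4$} (q)
		(p) edge[loop left] node {\scriptsize $1$} (p)
		(q) edge[loop right] node {\scriptsize $1$} (q);
\end{tikzpicture}
\caption{If only $\{p\}$ is discovered, the published upper bound fails in $q$.} \label{fig:example}
\end{figure}

For a state $s$ of an undiscovered BSCC, the original proof shows $\pi(s) \le \varepsilon$ rather than $\pi(s) \le u_0(s)$.
The next statement recovers everything which that proof establishes about the unchanged output.

\begin{corollary} \label{cor:published}
Under the assumptions of Theorem~\ref{thm:correct}, the following hold on exit.
\begin{enumerate}[label=(\alph*)]
	\item For every state $s$, both $\pi(s)$ and $u_0(s)$ lie in $[\,l(s),\, l(s) + \varepsilon\,]$.
	\item We have $\pi(U) \le \varepsilon$, and $\pi(s) \le u_0(s)$ unless $s$ is in a BSCC outside $\Known$.
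	\item The pair $(l, u_0)$ is correct and $\varepsilon$-precise if and only if $\Known$ contains every BSCC reachable from $\init$.
\end{enumerate}
\end{corollary}
\begin{proof}
Item~(a) follows from Theorem~\ref{thm:correct} and $l \le u_0 \le u$.
The proof of the theorem also gives $\pi(U) \le 1 - L \le G \le \varepsilon$, and $\pi \le u = u_0$ outside $U$.
Now let $s$ be in no BSCC.
As $S$ is finite, some path leads from $s$ into a BSCC $R$, so $P^k(s, R) > 0$ for some $k$.
From $\pi = \pi P^k$ we get $\pi(R) \ge \pi(R) + \pi(s) \, P^k(s, R)$.
Thus $\pi(s) = 0$, which proves~(b).
With Lemma~\ref{lem:bscc}, it follows that $\pi(U) = \sum_{R \in \BSCC(\MC) \setminus \Known} \Pr_{\init}[\reach R]$.
Since $\pi \le u_0$ holds exactly when $\pi(U) = 0$, we obtain~(c). \qed
\end{proof}

\section{Conclusion}

Once the states outside the discovered BSCCs count as one block, correctness of Meggendorfer's framework reduces to an estimate for a distribution on a partitioned set.
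The dynamics of the chain enter this estimate only through Lemma~\ref{lem:bscc}, one discovered BSCC at a time.
Applying the output formula to the extra block also supplies the upper bound that the published algorithm lacks.
It costs nothing to compute, as $1 - L$ is already part of the loop condition.

\appendix

\section{Further Details} \label{app:limit}

We recall the standard arguments showing that $\pi$ and $\pi_R$ are well defined; see \cite[App.~A]{Put94} for background.

\paragraph{The Limit}
Let $A_k = \frac{1}{k} \sum_{i=0}^{k-1} P^i$.
These matrices lie in the compact set of stochastic matrices, and $A_k P - A_k = P A_k - A_k = (P^k - I) / k$ tends to $0$.
So every accumulation point $Q$ satisfies $QP = PQ = Q$, and hence $Q A_k = A_k Q = Q$.
For any two accumulation points $Q$ and $Q'$, passing to the limit gives $Q = Q Q' = Q'$.
Thus $A_k$ converges, and Eq.~\eqref{eq:limit} holds.

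\paragraph{Rows in a BSCC}
Fix a BSCC $R$ and a state $s$, and let $t \in R$ maximize $\Pi(\cdot, s)$ over $R$.
By $\Pi = P \Pi$, the value at $t$ is a weighted average of the values at its successors, which lie in $R$.
So these successors are maximizers as well.
Every state of $R$ is reachable from $t$, and therefore $\Pi(\cdot, s)$ is constant on $R$.

\section{Termination} \label{app:termination}

The following is the criterion of \cite[Thm.~5]{Meg23}, with its five conditions grouped into three.
The proof condenses the one given there into a single inequality.
It concerns only the loop and thus applies with either output.
Let $\theta = \varepsilon / (4 (|\Known| + 1))$.

\begin{theorem} \label{thm:termination}
In addition to the assumptions of Theorem~\ref{thm:correct}, suppose that $\Known$ only grows, lower bounds never decrease, upper bounds never increase, and every subroutine call returns.
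Suppose further that, if the execution is infinite, then
\begin{enumerate}[label=(T\arabic*),leftmargin=*]
	\item eventually $\sum_{R \in \Known} \Pr_{\init}[\reach R] \ge 1 - \varepsilon / 4$;
	\item each $R \in \Known$ with $b_R \, e_R \ge \theta$ from some point on is refined infinitely often in Line~\ref{line:dist}, and $e_R \to 0$ for each $R$ refined infinitely often there; and
	\item each $R \in \Known$ with $b_R - a_R \ge \theta$ from some point on is refined infinitely often in Line~\ref{line:reach}, and $b_R - a_R \to 0$ for each $R$ refined infinitely often there.
\end{enumerate}
Then Algorithm~\ref{alg:framework} terminates.
If the assumptions hold almost surely, it terminates almost surely.
\end{theorem}
\begin{proof}
In an infinite execution, $\Known$ and $\theta$ are eventually constant.
For $R \in \Known$, the quantities $b_R \, e_R$ and $b_R - a_R$ never increase.
Neither can stay at least $\theta$, since it would then tend to $0$ by (T2) or (T3).
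So eventually all of them are below $\theta$ and the inequality in (T1) holds.
Using $a_R \le \Pr_{\init}[\reach R] \le b_R$, we then have
\[
	G \le \Big(1 - \sum_{R \in \Known} {\Pr}_{\init}[\reach R]\Big) + \sum_{R \in \Known} \big( (b_R - a_R) + b_R \, e_R \big) \le \frac{\varepsilon}{4} + 2 \, |\Known| \, \theta < \varepsilon.
\]
Hence the loop ends, a contradiction.
The argument applies to each execution separately, which gives the almost sure version. \qed
\end{proof}

\end{document}
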